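# On the Cost of Solving LipSDP with Forward and Backward Passes: Tight Bounds in Depth and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite program LipSDP bounds the Lipschitz constant of a neural network far more tightly than the product of the layer norms. Its memory-efficient solvers touch the weights only through forward and backward passes. We determine how many passes are needed. For networks with $d$ hidden layers and accuracy $\varepsilon\le c/d$, finding a certificate within a factor $1+\varepsilon$ of the LipSDP optimum takes $\tilde\Theta(d^{5/2}\varepsilon^{-3/2})$ passes. The upper bound is achieved by a randomized algorithm that stores a constant number of scalars per neuron. Its pass count is polylogarithmic in the width and independent of the weights. The lower bound is unconditional and applies to all adaptive randomized algorithms. It also shows that a factor-two approximation already requires $\Omega(d^2)$ passes. The two bounds reflect one phenomenon: small violations of the activation constraints can add coherently through the layers.

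## 1 Introduction

Lipschitz bounds are used to certify the robustness of classifiers and the stability of learned controllers. Multiplying the spectral norms of the layers gives a cheap but loose bound. LipSDP (Fazlyab et al., 2019) improves on it by optimizing one multiplier per neuron, but interior point solvers run out of memory even on small convolutional networks.

Wang et al. (2024) rewrote LipSDP as an exactly penalized eigenvalue problem. They solved it with subgradient steps and Lanczos iterations, which need only products with the weight matrices, and so reached networks trained on ImageNet. They quote an iteration count of order $\varepsilon^{-2}$. The hidden constant depends on the penalty parameter, a sum over all neurons of products of squared weight norms. It grows with the width and can be exponential in the depth. This leaves open how much of the cost belongs to the method and how much to LipSDP itself.

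We answer this question for $d$ hidden layers and relative accuracy $\varepsilon$. Our contributions are the following.

- We give an algorithm that uses $\tilde O(d^{5/2}\varepsilon^{-3/2}+d^{7/2})$ passes and memory linear in the number of neurons (Theorem 1).
- We prove that every algorithm needs $\Omega(\min\{d^{5/2}\varepsilon^{-3/2},\,d^2\varepsilon^{-2}\})$ passes, even with unlimited memory and computation (Theorem 2).
- The bounds match for $\varepsilon\le c/d$, in depth and accuracy simultaneously (Corollary 1).

The depth exponent is larger than one might expect. Dividing the error evenly among the layers suggests a cost of $(d/\varepsilon)^{3/2}$. The true cost is $d$ times larger.

## 2 Related Work

Wang et al. (2022) identified one-hidden-layer LipSDP with a relaxation of Max-Cut type. For deep networks, Xue et al. (2022) exploit chordal sparsity, which still leaves dense matrices of the size of a layer. ECLipsE (Xu & Sivaranjani, 2024), the bounds of Syed & Hu (2025), and FLIP (Chen & Ren, 2026) build feasible points layer by layer. They are fast, but do not reach a prescribed accuracy. The work closest to ours is Wang et al. (2024), which builds on Helmberg & Rendl (2000) and Dathathri et al. (2020).

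For the Max-Cut relaxation, Lee & Padmanabhan (2020) obtain nearly linear time with accuracy dependence $\varepsilon^{-7/2}$. Yurtsever et al. (2021) use $\tilde O(\varepsilon^{-5/2})$ matrix-vector products and small storage, with problem-dependent constants. Neither addresses depth. Our outer iteration uses rank-one updates in the style of Hazan (2008) and Pham et al. (2023). Its analysis borrows the multiplicative growth argument of Luby & Nisan (1993). Our inner routine combines a moving barrier, as in Batson et al. (2012), with the identity of Stein (1981).

Our lower bound is a reduction from the eigenspace lower bound of Simchowitz et al. (2018). It is known that restricting a Grothendieck relaxation to rank $r$ can lose a fraction of order $1/r$ (Briët et al., 2010). Operators that act by signs on Hermite components are also a familiar tool in that subject. Our construction makes the loss grow quadratically with depth, and makes it necessary to recover an eigenspace in order to certify that loss.

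## 3 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Quadratic forms are identified with symmetric matrices. The letter $C$ denotes absolute constants. The number of input, hidden and output coordinates is $N$. The notation $\tilde O$ hides powers of $\log(N/(\varepsilon p))$, where $p$ is the failure probability. Symbols introduced in Sections 4.1 and 4.2 are local to those sections and their appendices.

### 3.1 LipSDP as a Quadratic Form

Consider the network $x^{(k)}=\sigma(W_{k-1}x^{(k-1)}+b_{k-1})$, $k=1,\dots,d$, with output $W_dx^{(d)}+b_d$. The activation $\sigma$ is slope-restricted on $[0,1]$. We assume that $W_d\ne0$ and that no hidden neuron has a zero incoming row. Such a neuron is constant and can be absorbed into the next bias.

A *signal* is a vector $z=(z_0,\dots,z_d)$ of input and hidden increments. Put $a_k=W_{k-1}z_{k-1}$ and $s_k=2z_k-a_k$. With $i$ ranging over the hidden neurons, define

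$$Q_{\zeta,\lambda}(z)=\zeta\|z_0\|^2+\tfrac12\sum_i\lambda_i(s_i^2-a_i^2)-\|a_{d+1}\|^2. \tag{1}$$

A *certificate* is a pair $(\zeta,\lambda)\ge0$ with $Q_{\zeta,\lambda}\succeq0$. This is the LipSDP constraint, and it proves that the network is $\sqrt\zeta$-Lipschitz. Let $L^2$ be the infimum of $\zeta$ over certificates. A certificate is *$\varepsilon$-optimal* if $\sqrt\zeta\le(1+\varepsilon)L$.

We also allow the coordinates of a signal to be vectors, with squares read as squared norms. A signal is *feasible* if $\|s_i\|\le\|a_i\|$ for all $i$. By (1), feasible signals satisfy $\|a_{d+1}\|\le L\|z_0\|$.

A network is *normalized* if $(1,\mathbf 1)$ is a certificate. The identity

$$\tfrac12(s_i^2-a_i^2)=2z_i(z_i-a_i)=z_i^2-a_i^2+(z_i-a_i)^2 \tag{2}$$

shows that this holds whenever all $\|W_k\|_{\rm op}\le1$.

A *rescaling* replaces $W_k$ by $D_{k+1}W_kD_k^{-1}$, where the $D_k$ are positive diagonal matrices and $D_0,D_{d+1}$ are scalar. The substitution $z_k\mapsto D_kz_k$ gives a bijection between certificates that preserves $\zeta/L^2$. Given a certificate with positive entries, the choice $D_0=\sqrt\zeta I$, $D_k=\operatorname{diag}(\lambda_k)^{1/2}$, $D_{d+1}=I$ turns it into $(1,\mathbf 1)$.

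### 3.2 The Pass Model

An algorithm uses *$T$ passes* if it multiplies each $W_k$ and each $W_k^{\mathsf T}$ by at most $T$ vectors, and has no other access to the weights. The vectors may be chosen adaptively and in any order. We use exact real arithmetic and allow Gaussian sampling. Memory counts the real numbers stored in addition to the weights.

## 4 Main Theoretical Results

### 4.1 A Linear-Memory Algorithm

The algorithm repeatedly normalizes the network by its current certificate and then improves that certificate. So suppose the network is normalized, and write $Q=Q_{1,\mathbf 1}$. For $X\succeq0$, let $A_i(X)$ and $S_i(X)$ be the inner products of $X$ with the forms $a_i^2$ and $s_i^2$. Let $\Pi_0$ be the form $\|z_0\|^2$.

Wang et al. (2024) penalize the dual matrix inequality. We instead penalize the imbalance of each neuron in the primal, using the convex function

$$\phi(A,S)=\sqrt{(S-A)^2+(A+S)^2/d^2}-(A+S)/d .$$

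The first lemma shows that an absolute constant suffices as the penalty parameter.

**Lemma 1.** *If the network is normalized and $L^2\le1-\gamma$ with $\gamma>0$, then every $X\succeq0$ satisfies*
$$\gamma\langle\Pi_0,X\rangle\le3\langle Q,X\rangle+4\sum_i\phi(A_i(X),S_i(X)).$$

For $0<\gamma\le1/2$, put $\delta=\gamma/(288d)$ and

$$\Psi(X)=\Big\langle Q-\frac{\gamma}{16}\Pi_0+\delta I,\,X\Big\rangle+\frac14\sum_i\phi\big(1+A_i(X),\,1+S_i(X)\big).$$

We will grow $X$ from zero without increasing $\Psi$. An extreme eigenvector of $\nabla\Psi$ is a poor direction for this, because it may concentrate on a few neurons and permit only a tiny step. The next lemma finds an increment that accounts for all descent directions at once.

**Lemma 2.** *Let $G$ be symmetric of order at most $N$, with $\|G\|_{\rm op}\le18$. Let $F$ have at most $2N$ rows, with $I\preceq F^{\mathsf T}F\preceq21I$. Let $\mu_j>0$ and $\delta,p\in(0,1)$, and put $\omega_j(h)=h/(h+\mu_j)$. Suppose $\mathcal L\ge2$ and that $e^{\mathcal L}$ bounds $N$, $1/\delta$, $1/p$ and all $\mu_j^{\pm1}$.*

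*There is a number $K=O(\mathcal L^3)$ and a randomized procedure that returns $\operatorname{tr}Y$ and $h=\operatorname{diag}(FYF^{\mathsf T})$ for some $Y\succeq0$ with*
$$\langle G,Y\rangle\ge\sum_jh_j\,\omega_j(h_j). \tag{3}$$
*With probability at least $1-p$, it also holds that*
$$G\preceq\delta I+3K\,F^{\mathsf T}\operatorname{diag}\big(\omega_j(h_j)\big)F. \tag{4}$$
*The procedure uses $\delta^{-1/2}\mathcal L^{O(1)}$ products with $G$, $F$ and $F^{\mathsf T}$, $O(N)$ other operations per product, and $O(N)$ memory.*

We apply it with $Fz=(z_0,a_1,\dots,a_d,s_1,\dots,s_d)$.

**Procedure Improve$(\gamma)$.** Start from $X=0$, and repeat the following $T=\lceil63Kd\delta^{-1}\log(1+21N/\delta)\rceil$ times.

1. Record $\tau_i=(S_i-A_i)\big/\sqrt{(S_i-A_i)^2+(2+A_i+S_i)^2/d^2}$.
2. Apply Lemma 2 with $G=-\nabla\Psi(X)$ and $\mu_j=(1+(FXF^{\mathsf T})_{jj})/d$. Replace $X$ by $X+Y$.
3. If $\operatorname{tr}X>N/\delta$, stop and report that $L^2>1-\gamma$.

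If the loop finishes, let $\bar\tau$ be the average of the recorded vectors. Return $\zeta=1-\gamma/32$, with $\lambda_i=1+\bar\tau_i/2+3\delta(2(d-k)+1)$ for each neuron $i$ in layer $k$.

The matrix $X$ is never formed. Only $\operatorname{tr}X$ and $\operatorname{diag}(FXF^{\mathsf T})$ are stored. Calling Improve with decreasing $\gamma$ gives our first result.

**Theorem 1.** *For $\varepsilon\in(0,1]$, a randomized algorithm finds an $\varepsilon$-optimal certificate with probability at least $1-p$, using*
$$\tilde O\big(d^{5/2}\varepsilon^{-3/2}+d^{7/2}\big)$$
*passes, $O(N)$ other operations per pass, and $O(N)$ memory. If a certificate with positive entries and Lipschitz bound $L_0$ is supplied, the term $d^{7/2}$ can be replaced by $d^{5/2}\log(L_0/L)$.*

The proofs are in Appendix A.

### 4.2 A Matching Lower Bound

We first explain the idea. A signal confined to an $r$-dimensional subspace has neuron magnitudes that fluctuate by about $r^{-1/2}$. In one layer, this costs a fraction $1/r$ of the gain. We arrange for the fluctuations of $\ell$ consecutive layers to add, so that together they cost $\ell^2/r$. With $\ell=d$, subspaces of dimension $d^2/\varepsilon$ then affect the optimum. We hide one such subspace in each layer, behind an eigenvalue gap of order $\varepsilon/d$.

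**Parameters.** Fix a small absolute constant $c>0$. Assume $\varepsilon\le1$ and $\varepsilon/d\le c_0$, where $c_0$ is sufficiently small in terms of $c$. Set

$$\theta=\frac{36\varepsilon}{cd},\qquad \ell=\min\{d,\lfloor\theta^{-1/2}\rfloor\},\qquad r=\lfloor c\ell/\theta\rfloor,\qquad d'=\ell\lfloor d/\ell\rfloor\ge d/2 .$$

Call a symmetric $n\times n$ matrix *admissible* if $r$ of its eigenvalues lie in $[1-2\theta^2,1]$ and the others lie in $(0,1-\theta]$. The network is built from admissible matrices $M_1,\dots,M_{d'}$. Let $P_k$ be the projection onto the top $r$ eigenvectors of $M_k$.

**Channels.** Let $\pi$ be a finitely supported probability measure on pairs $(g,h)\in\mathbb R^n\times\mathbb R^n$ with the moments of a standard Gaussian through degree 14. By Richter's (1957) form of Carathéodory's theorem, it can be chosen with at most $(2n+1)^{14}$ atoms, all satisfying $g\ne\pm h$. A *channel* is a copy of $L^2(\pi)$, with coordinates $\sqrt{\pi(g,h)}f(g,h)$. Multipliers act on it by pointwise multiplication. Write $a$ for its preactivation and $f$ for the value it passes on.

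- A *stiff* channel has one neuron per atom. By (2), it contributes $\langle f,\lambda f\rangle-\langle a,\lambda a\rangle+\langle f-a,\lambda(f-a)\rangle$ to (1).
- A *free* channel has two neurons per atom, with preactivations $\pm a$, and passes on $f=z^++z^-$. If the two multipliers agree, it contributes at least $\langle f,\lambda f\rangle-\langle a,\lambda a\rangle$. For arbitrary multipliers, the choice $z^\pm=(f\pm a)/2$ contributes exactly this amount, with $\lambda$ their average.

Define isometries $E_\pm:\mathbb R^n\to L^2(\pi)$ by $E_\pm x=\langle g\pm h,x\rangle/\sqrt2$. Let $\mathcal T=\mathcal T_+\oplus\mathcal T_-$, where

$$\mathcal T_+=\operatorname{span}\{(g_ig_j-\delta_{ij})h_k\},\qquad\mathcal T_-=\operatorname{span}\{(h_ih_j-\delta_{ij})g_k\}.$$

These two spaces are orthogonal to each other and to all linear functions. Let $J$ act as $\pm1$ on $\mathcal T_\pm$.

**The network.** Divide layers $1,\dots,d'$ into *segments* of length $\ell$. Each layer has $2\ell+1$ channels: one *supply*, $\ell$ *wires* and $\ell$ *probes*. The wires are stiff, except in the first layer of a segment. All other channels are free.

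Suppose layer $k$ is the $j$-th layer of its segment. Its outgoing weights perform three steps.

1. Apply $E_+^*$ to every channel. This gives $v=(y,(w_i),(\xi_i))$, from the supply, wires and probes respectively. Let $t_i$ be the projection of probe $i$ onto $\mathcal T$.
2. Project $v$ orthogonally onto the subspace where $w_i=\xi_i$ for all $i$ and $y=\sqrt\ell\,w_j$. Then multiply the three components $y,w_j,\xi_j$ by $M_k$. Call the result $v'=(y',(w_i'),(\xi_i'))$.
3. Give the next supply, wires and probes the preactivations $E_+y'$, $E_+w_i'$ and $E_-\xi_i'+\beta_kJt_i$. Here $\beta_k=1-1/\ell$ if $j<\ell$, and $\beta_k=0$ if $j=\ell$.

The input is an arbitrary vector $v'\in(\mathbb R^n)^{2\ell+1}$, fed to step 3 with all $t_i=0$. The output is the vector $v'$ of layer $d'$, sent through $d-d'$ ordinary layers with identity weights.

Every map from channel values to the next preactivations is a contraction, so the network is normalized. It has no zero rows. A product with $W_k$ or $W_k^{\mathsf T}$ requires one product with $M_k$, and none with the other hidden matrices.

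**Lemma 3.** *This network satisfies $L^2\le e^{-3\varepsilon}$.*

**Lemma 4.** *From any certificate with $\zeta\le e^{-\varepsilon}$, one can compute, without further passes, symmetric matrices $X_1,\dots,X_{d'}$ of Frobenius norm $O(1)$ such that $P_kX_kP_k\succeq\frac{\varepsilon}{2d}P_k$ for at least one $k$.*

A good certificate therefore reveals an entire hidden eigenspace. Finding one takes on the order of $r/\sqrt\theta$ products, which leads to the lower bound.

**Theorem 2.** *There are absolute constants $c_0,c'>0$ with the following property. Let $\varepsilon\in(0,1]$ and $\varepsilon/d\le c_0$. There is an architecture with $d$ hidden layers and $N\le(d/\varepsilon)^{O(1)}$ such that any algorithm that finds an $\varepsilon$-optimal certificate with probability at least $1/2$, for every choice of weights, uses at least*
$$c'\min\{d^{5/2}\varepsilon^{-3/2},\ d^2\varepsilon^{-2}\}\,\log(d/\varepsilon)$$
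*passes.*

The proofs are in Appendix B. When $\varepsilon\le c_0/d$, the first term determines the bound in both theorems.

**Corollary 1.** *For $\varepsilon\le c_0/d$, the worst-case number of passes needed to find an $\varepsilon$-optimal LipSDP certificate is $\tilde\Theta(d^{5/2}\varepsilon^{-3/2})$. Linear memory suffices to attain it.*

## 5 Discussion

**Comparison with the norm product.** Randomized Lanczos estimates the product of the layer norms within a factor $1+\varepsilon$ in $\tilde O(\sqrt{d/\varepsilon})$ passes (Kuczyński & Woźniakowski, 1992). In the range of Corollary 1, LipSDP costs $d^2/\varepsilon$ times this amount, up to logarithms.

**Limitations.** A gap remains when $\varepsilon$ is much larger than $1/d$. At constant accuracy, our bounds are $\Omega(d^2)$ and $\tilde O(d^{7/2})$. Theorem 2 uses vector-output networks and concerns algorithms that return multipliers, so estimating only the number $L$ could be easier. The certificate of Theorem 1 is valid with high probability rather than with certainty. Its constants and logarithmic factors are large, and we report no experiments.

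**Conclusion.** Width and weight magnitudes do not obstruct solving LipSDP with passes and linear memory. The cost comes from depth and accuracy. For $\varepsilon\le c_0/d$, neither a reformulation nor extra memory can lower the worst-case number of passes by more than logarithmic factors.

## A Technical Proofs for the Upper Bound

### A.1 Proof of Lemma 1

Write $X$ as the Gram matrix of a vector-valued signal $z$. We express each neuron as an isometry with source terms:

$$(s_i,o_i)=O_i(a_i,n_i)+e_i, \tag{5}$$

where $O_i$ is orthogonal and $n_i,o_i$ are scalars.

- If $|S_i-A_i|\le(A_i+S_i)/d$, take $n_i=o_i=0$ and let $O_i$ align $a_i$ with $s_i$. Then $\|e_i\|=|\sqrt{S_i}-\sqrt{A_i}|$.
- Otherwise take $e_i=0$, $n_i^2=(S_i-A_i)_+$ and $o_i^2=(A_i-S_i)_+$. The two extended vectors have equal norms, so a suitable $O_i$ exists.

In both cases, reading $0/0$ as $0$,

$$n_i^2+o_i^2+d\|e_i\|^2\le\min\Big\{|S_i-A_i|,\frac{d(S_i-A_i)^2}{A_i+S_i}\Big\}\le(1+\sqrt2)\,\phi(A_i,S_i). \tag{6}$$

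Now freeze the $O_i$. For arbitrary sources $(z_0,n,e)$, equation (5) and $z_i=(a_i+s_i)/2$ determine a response $(z,o)$ linearly, layer by layer. Since $Q\succeq0$, the formula

$$[z,o]^2:=Q(z)+\tfrac12\|o\|^2=\|z_0\|^2+\tfrac12\sum_i\big(\|s_i\|^2+o_i^2-\|a_i\|^2\big)-\|a_{d+1}\|^2$$

defines a seminorm. We evaluate it on three kinds of response.

- The response to $z_0$ alone is feasible, and the sum vanishes. Its squared seminorm is at least $\gamma\|z_0\|^2$.
- The response to $n$ alone has squared seminorm at most $\|n\|^2/2$.
- The response to the part $e^{(k)}$ of $e$ in layer $k$ has $a_k=0$. Its squared seminorm is therefore at most $\|e^{(k)}\|^2/2$.

The original pair $(z,o)$ is the sum of these responses. The triangle inequality gives

$$\sqrt\gamma\,\|z_0\|\le\sqrt{Q(z)+\|o\|^2/2}+\|n\|/\sqrt2+\sqrt{d/2}\,\|e\|.$$

Square this and apply (6), noting that $\frac32(1+\sqrt2)<4$. ∎

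### A.2 Proof of Lemma 2

**The procedure.** Put $\psi_j(t)=t\,\omega_j(t^2)$. Its derivative is $\omega_j(t^2)(3-2\omega_j(t^2))$, which lies between $0$ and $3\omega_j(t^2)$. We maintain

$$H=bI-G+F^{\mathsf T}\operatorname{diag}(w)F,$$

starting from $b=20$ and $w=0$. A *phase* runs $C\mathcal L^2$ trials and then multiplies $b$ by $199/200$. We stop once $b\le\delta$. Let $K=O(\mathcal L^3)$ be the total number of trials.

Let $q=\lceil5\log N\rceil$, and let $m$ be a large absolute constant. A trial has three steps.

1. Choose $\alpha$ uniformly from $\{2^i:i\in\mathbb Z,\ |i|\le C\mathcal L\}$.
2. For $l=1,\dots,m$, draw a standard Gaussian $g_l$, set $\xi_l=(bH^{-1}/200)^qg_l$, and solve
$$Hx_l+F^{\mathsf T}\psi(Fx_l)=\alpha\xi_l. \tag{7}$$
3. Let $Y'=\frac1m\sum_lx_lx_l^{\mathsf T}$ and $h'=\operatorname{diag}(FY'F^{\mathsf T})$. If $Y'$ satisfies (3), accept it and add $3\omega_j(h_j')$ to each $w_j$.

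The output $Y$ is the sum of the accepted matrices divided by $K$. Since $h\,\omega_j(h)$ is convex, $Y$ satisfies (3). Since $\omega_j$ is concave, the final $w$ satisfies $w_j\le3K\omega_j(h_j)$. Thus (4) follows if the final $H$ is positive semidefinite.

Initially $H\succeq(b/200)I$. We show that a phase starting with this bound reaches $H\succeq(b/100)I$ with high probability. Lowering $b$ then preserves the starting bound for the next phase.

Consider a trial in which $\kappa=\lambda_{\min}(H)$ lies in $[b/200,b/100)$. Assume for now that all solves are exact.

**Choice of amplitude.** For the analysis, rescale $\xi$ to have covariance $\Gamma=H^{-2q}/\operatorname{tr}H^{-2q}$. This changes $\alpha$ by a factor $e^{\pm O(\mathcal L)}$. The power mean inequality gives

$$\kappa\operatorname{tr}(\Gamma H^{-1})\ge\kappa\,(\operatorname{tr}H^{-2q}/N)^{1/(2q)}\ge N^{-1/(2q)}\ge0.9. \tag{8}$$

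The solution $x$ of (7), as a function of $\xi$, has Jacobian $\alpha R$, where

$$R=\big(H+F^{\mathsf T}\operatorname{diag}(\psi'(Fx))F\big)^{-1}.$$

In particular, $\|x\|\le\alpha\|\xi\|/\kappa$. Gaussian integration by parts yields

$$\chi(\alpha):=\frac\kappa\alpha\,\mathbb E\langle\xi,x\rangle=\kappa\,\mathbb E\operatorname{tr}(\Gamma R). \tag{9}$$

Since $\psi_j'(t)\le3t^2/\mu_j$, the resolvent identity and (8) give $\chi(\alpha)\ge0.9-e^{O(\mathcal L)}\alpha^2$. So $\chi>1/2$ at the bottom of the grid.

Next, $t\psi_j(t)\ge t^2-\mu_j$. Pairing (7) with $x$ therefore gives $\|x\|^2-\sum_j\mu_j\le\alpha\|\xi\|\|x\|$. For $\alpha^2\ge\sum_j\mu_j$, this implies $\|x\|\le\alpha(\|\xi\|+1)$ and $\chi(\alpha)\le2\kappa<1/2$. So $\chi<1/2$ at the top of the grid.

Finally, $\partial_\alpha\langle\xi,x\rangle=\xi^{\mathsf T}R\xi\ge0$, so $\chi(2\alpha)\ge\chi(\alpha)/2$. Hence some grid point has $\chi\in[1/4,1/2]$.

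Suppose this point is chosen. Use a bar for the average over the $m$ samples. We have $0\le\kappa\langle\xi,x\rangle/\alpha\le\|\xi\|^2$, $0\le\kappa\operatorname{tr}(\Gamma R)\le1$ and $\mathbb E\|\xi\|^4\le3$. By (9) and Chebyshev's inequality, with probability at least $3/4$,

$$\overline{\langle\xi,x\rangle}\ge\frac{\alpha}{5\kappa},\qquad\overline{\|\xi\|^2}\le2,\qquad\kappa\operatorname{tr}(\Gamma\bar R)\le\frac35. \tag{10}$$

**The trial is accepted.** By Cauchy–Schwarz, (10) and $b>100\kappa$, we have $b\,\overline{\|x\|^2}\ge10\alpha\overline{\langle\xi,x\rangle}$. Pair (7) with $x_l$, average, and use convexity of $h\,\omega_j(h)$:

$$\langle G,Y'\rangle\ge b\,\overline{\|x\|^2}-\alpha\overline{\langle\xi,x\rangle}+\sum_jh_j'\omega_j(h_j')\ge\frac{\alpha^2}{\kappa}+\sum_jh_j'\omega_j(h_j').$$

**The trial makes progress.** Let $H_+$ be the updated matrix. Concavity of $\omega_j$ gives $H_+\succeq\overline{R^{-1}}$. Operator convexity of the inverse then gives $H_+^{-1}\preceq\bar R$.

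For $0\preceq U\preceq V$ we have $\operatorname{tr}U^{2q+1}\le\operatorname{tr}(V^{2q}U)$, by Jensen's inequality in an eigenbasis of $U$. With (8) and (10), this yields

$$\operatorname{tr}H_+^{-2q-1}\le\operatorname{tr}(H^{-2q}\bar R)\le\tfrac23\operatorname{tr}H^{-2q-1}.$$

**Inexact solves.** Equation (7) and each linear system in step 2 minimize a smooth, strongly convex function with condition number $O(K/\delta)$. We run $O(\mathcal L\sqrt{K/\delta})$ accelerated gradient steps on each (Nesterov, 2004). This uses $O(N)$ memory.

With probability at least $3/4$, all $\|g_l\|^2\le4mN$. The computed vectors are then within $e^{-C'\mathcal L}$ of the exact ones, for any prescribed constant $C'$. On this event, the acceptance test and the update are $e^{O(\mathcal L)}$-Lipschitz in those vectors. Both $\kappa$ and the margin $\alpha^2/\kappa$ are at least $e^{-O(\mathcal L)}$. So the trial is still accepted, and the last display holds with $3/4$ in place of $2/3$.

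**Length of a phase.** The potential $\operatorname{tr}(bH^{-1}/200)^{2q+1}$ starts at most $N$ and never increases within a phase. It exceeds $2^{-2q-1}$ while $\kappa<b/100$. Until then, each trial multiplies it by at most $3/4$ with conditional probability $\Omega(1/\mathcal L)$. Only $O(\mathcal L)$ such successes are possible. A Chernoff bound and a union bound over the $O(\mathcal L)$ phases finish the proof. ∎

### A.3 Proof of Theorem 1

**Lemma 2 applies.** Testing $Q\succeq0$ on signals supported on at most two adjacent layers gives $\|W_k\|_{\rm op}\le2$. Hence $Q\preceq6I$ and $I\preceq F^{\mathsf T}F\preceq21I$.

At $(1+A_i,1+S_i)$, the partial derivatives of $\phi$ are $-\tau_i-c_i$ and $\tau_i-c_i$, where $c_i=(1-\sqrt{1-\tau_i^2})/d\in[0,1]$. Therefore $\|\nabla\Psi\|_{\rm op}\le18$, and

$$\nabla\Psi(X)\preceq Q_{1-\gamma/16,\,\mathbf 1+\tau/2}+\delta I. \tag{11}$$

Each product with $\nabla\Psi$, $F$ or $F^{\mathsf T}$ takes $O(1)$ passes. Until the procedure stops, $1/d\le\mu_j\le1+21N/\delta$.

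**A report is correct.** For vectors $u\ne0$ and $v$,

$$\|u+v\|-\|u\|-\frac{\langle u,v\rangle}{\|u\|}\le\min\Big\{\frac{\|v\|^2}{2\|u\|},\,2\|v\|\Big\}.$$

Apply this to the square root in $\phi$. Let $h$ and $\mu$ be the sums of $h_j$ and $\mu_j$ over the two rows of $F$ belonging to one neuron. Then $\|u\|\ge\mu$ and $\|v\|\le\sqrt2h$. The linearization error of $\phi$ is thus at most $\min\{h^2/\mu,3h\}\le4h^2/(h+\mu)$. The last expression is subadditive in $(h,\mu)$, so (3) gives

$$\Psi(X+Y)\le\Psi(X)-\langle G,Y\rangle+\sum_jh_j\omega_j(h_j)\le\Psi(X).$$

Hence $\Psi(X)\le\Psi(0)=0$ throughout.

Suppose $L^2\le1-\gamma$. Lemma 1 and the inequality $\phi(1+A,1+S)\ge\phi(A,S)-2/d$ give $\Psi(X)\ge\delta\operatorname{tr}X-N$. So the trace never exceeds $N/\delta$, and no report is made.

**A returned pair is a certificate.** A step replaces $\mu_j$ by $\mu_j^+=\mu_j+h_j/d$, and

$$\omega_j(h_j)\le\frac{d\,h_j}{h_j+d\mu_j}\le d\log(\mu_j^+/\mu_j).$$

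If the loop finishes, these terms sum to at most $d\log(1+21N/\delta)$ for every $j$. Averaging (4) shows that the mean of $-\nabla\Psi$ is at most $2\delta I$. By (11),

$$Q_{1-\gamma/16,\,\mathbf 1+\bar\tau/2}\succeq-3\delta I. \tag{12}$$

To remove this error, let $Q_{<k}(z)=\|z_0\|^2+2\sum_{1\le j<k}\langle z_j,z_j-a_j\rangle$. Testing $Q$ on $(z_0,\dots,z_{k-1},a_k/2,0,\dots,0)$ gives $2Q_{<k}(z)\ge\|a_k\|^2$. By (2),

$$D(z):=\|z_0\|^2+\sum_{k=1}^d\big(2Q_{<k}(z)+2\langle z_k,z_k-a_k\rangle\big)\ge\|z\|^2.$$

Adding $3\delta D$ to (12) makes the form positive semidefinite. It raises the multipliers of layer $k$ by $3\delta(2(d-k)+1)$, and raises $\zeta$ by $3\delta(2d+1)\le\gamma/32$. So the returned pair is a certificate with positive entries.

One call costs $\tilde O(T\delta^{-1/2})=\tilde O(d^{5/2}\gamma^{-3/2})$ passes.

**The outer loop.** Start with $\gamma=1/2$. Whenever Improve returns a certificate, normalize by it and call Improve again. Whenever it reports, stop if $\gamma\le\varepsilon$, and otherwise halve $\gamma$.

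There are $O(1+\log(L_0/L))$ calls at $\gamma=1/2$. Each later level begins with $L^2>(1-2\gamma)\zeta$, where $\zeta$ is the current value. Every returned certificate multiplies $\zeta$ by $1-\gamma/32$, so such a level has $O(1)$ calls. At termination, $\zeta<L^2/(1-\gamma)\le(1+\varepsilon)^2L^2$.

Summing over levels gives $\tilde O(d^{5/2}\varepsilon^{-3/2}+d^{5/2}\log(L_0/L))$ passes.

**Initialization.** With $O(\log(N/p))$ Gaussian products, we can estimate all row norms of a matrix within a factor two. Proceeding from the input, rescale so that every hidden row has norm between $1/(4\sqrt N)$ and $1/\sqrt N$. Rescale the output so that the Frobenius norm of $W_d$ lies in the same interval. All operator norms are now at most one, so the network is normalized. This is the norm-product starting point of Wang et al. (2024), applied after a rescaling.

Some column of $W_d$ has norm at least $1/(4N)$, and every hidden row has an entry of at least that size. Tracing backward gives a path from the input that uses only such weights. Put a unit input at its start, $z_i=a_i$ along the path, and $z_i=0$ elsewhere. This signal is feasible, so $L\ge(4N)^{-d-1}$. Thus $\log(L_0/L)=O(d\log N)$.

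If a certificate is supplied, we start from the better of the two. Lemma 2 is used at most $(N/(\varepsilon p))^{O(1)}$ times, so a union bound completes the proof. ∎

## B Technical Proofs for the Lower Bound

In this appendix, constants $C$ do not depend on $c$.

### B.1 Proof of Lemma 3

Put $\nu=\theta\sqrt r$ and $\eta=c\theta$. For small $c_0$, the parameters satisfy

$$\theta\ell^2\le1,\qquad\theta\ell\le c,\qquad\nu^2\le c\theta\ell,\qquad\nu^2\ell\le c,\qquad\nu^4\le c^2\theta. \tag{13}$$

**One probe.** For a rank-$r$ projection $P$, let $u(g,h)=\theta\,g^{\mathsf T}Ph$, so that $\|u\|=\nu$. Let $\bar u$ be $u$ clipped to $[-1/2,1/2]$. We need three facts. They involve only moments of degree at most 14, so they may be checked under the Gaussian measure.

First, direct expansion gives a linear map $R:\mathbb R^n\to\mathcal T$ with

$$uE_+x=\theta E_+Px+Rx,\qquad uE_-x=-\theta E_-Px+JRx. \tag{14}$$

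Second, for $t\in\mathcal T$, two integrations by parts give

$$|\langle t,ut\rangle|=2\theta\,\big|\mathbb E[\nabla_gt^{\mathsf T}P\,\nabla_ht]\big|\le\theta\,\mathbb E\|\nabla t\|^2=3\theta\|t\|^2.$$

Here we used that $t$ is orthogonal to its second derivatives.

Third, all Gaussian $L^q$ norms with fixed finite $q\ge2$ are equivalent on polynomials of bounded degree, with constants independent of the dimension (Janson, 1997). So every polynomial $p$ of degree at most three satisfies $\|up\|\le C\nu\|p\|$ and $\|u^2p\|\le C\nu^2\|p\|$. In particular, $\|R\|_{\rm op}\le C\nu$. Since $|u-\bar u|\le\min\{2u^2,8u^4\}$, both $\|(u-\bar u)p\|^2$ and $|\langle p,(u-\bar u)p\rangle|$ are at most $C\nu^4\|p\|^2$.

Write the value of a probe as $f=p+e$, where $p=E_+\xi+t$ and $e$ is orthogonal to $\operatorname{range}(E_+)\oplus\mathcal T$. By (14), $e$ is orthogonal to $uE_+\xi$. Hence $|\langle e,\bar up\rangle|\le C\|e\|(\nu\|t\|+\nu^2\|p\|)$. Also $\langle e,\bar ue\rangle\ge-\|e\|^2/2$. It follows that

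$$\langle f,\bar uf\rangle\ge\theta\|P\xi\|^2+2\langle R\xi,t\rangle-(3\theta+C\nu^2)\|t\|^2-\tfrac34\|e\|^2-C\nu^4\|f\|^2.$$

The next preactivation of this probe is $a=E_-w'+\beta Jt$, because $\xi'=w'$. By (14),

$$\langle a,\bar ua\rangle\le2\beta\langle Rw',t\rangle+3\theta\|t\|^2+C\nu^4\|a\|^2. \tag{15}$$

When $\beta=0$, inequality (15) remains valid if its left side uses a different rank-$r$ projection. This covers the boundaries between segments.

The terms containing $R$ nearly cancel, which is the purpose of $J$. With $b=1-\beta\ge1/\ell$,

$$2|\langle R(\xi-\beta w'),t\rangle|\le\tfrac14b\|t\|^2+C\nu^2\big(\ell\|\xi-w'\|^2+b\|w'\|^2\big).$$

Combine these estimates with (13) and $\|P\xi\|^2\ge\frac12\|Pw'\|^2-\|\xi-w'\|^2$. For small $c$, we obtain

$$\begin{aligned}\langle f,\bar uf\rangle-\langle a,\bar ua\rangle\ge{}&\tfrac\theta2\|Pw'\|^2-\tfrac34\big(\|e\|^2+b\|t\|^2+\|\xi-w'\|^2\big)\\&-C\nu^2b\|w'\|^2-C\nu^4(\|f\|^2+\|a\|^2).\end{aligned} \tag{16}$$

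**One segment.** Number the layers of a segment $1,\dots,\ell$. Let $f_k$ and $a_k$ collect the channel values and preactivations of layer $k$. Put $\Delta_k=\|f_k\|^2-\|a_{k+1}\|^2$. Let $\Xi_k$ be the sum of $\|f-a\|^2$ over the stiff channels of layer $k$.

The map $v\mapsto v'$ is a positive semidefinite contraction, so $\|v\|^2-\|v'\|^2\ge\|v-v'\|^2$. With $b_k=1-\beta_k$, this gives

$$\Delta_k\ge\|v_k-v_k'\|^2+\sum_j\big(b_k\|t_{k,j}\|^2+\|e_{k,j}\|^2\big). \tag{17}$$

The eigenvalue gap of $M_k$ gives

$$\Delta_k\ge\theta\|(I-P_k)y_k'\|^2=\theta\ell\,\|(I-P_k)w_{k,k}'\|^2. \tag{18}$$

Define

$$\mathcal E=\sum_{k=1}^{\ell}\Big(\Delta_k+\Xi_k+\theta\sum_j\|P_jw_{k,j}'\|^2\Big),\qquad m_j=\max_k\|w_{k,j}'\|.$$

Let $o_j$ be the diameter of $\{w_{k,j}':1\le k\le\ell\}$. For $k\ge2$, we have $\Xi_k\ge\sum_j\|w_{k,j}-w_{k-1,j}'\|^2$. With (17) and Cauchy–Schwarz, this gives $\sum_jo_j^2\le2\ell\mathcal E$. Moreover,

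$$m_j\le\min_k\|P_jw_{k,j}'\|+\|(I-P_j)w_{j,j}'\|+2o_j.$$

Using (18) and $\theta\ell^2\le1$, we obtain

$$\theta\ell\sum_jm_j^2\le27\mathcal E. \tag{19}$$

Finally, $\sum_k\|v_k'\|^2\le3\ell\sum_jm_j^2$ and $\|f_k\|^2\le\|v_k'\|^2+\ell\Delta_k$. Hence

$$\theta\sum_k\|f_k\|^2\le82\mathcal E. \tag{20}$$

**The certificate.** Return to the global numbering, and let $\rho_k=(1+\eta)^{k-d'-1}$. In layer $k$, give the supply and the wires the multiplier $\rho_k$. Give probe $j$ the multiplier $\rho_k(1+\bar u)$, where $u$ is built from the projection of the $j$-th layer of the segment. Give the identity layers multiplier one. By (2), they and the output contribute at least $-\|v'_{d'}\|^2$. Set $\zeta=\rho_1(1+\eta/2)$.

By (13) and (15), the term $\zeta\|z_0\|^2$ covers the negative term in $a_1$. In the rest of (1), group the term in $f_k$ with the term in $a_{k+1}$, taking $a_{d'+1}=v'_{d'}$. Replacing $\rho_{k+1}$ by $\rho_k$ in the latter term costs at most $2\eta\rho_k\|f_k\|^2$.

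By (16) and (17), layer $k$ then contributes at least $\rho_k$ times the following: one quarter of its summand in $\mathcal E$, minus

$$C\nu^2b_k\sum_jm_j^2+(C\nu^4+2\eta)\|f_k\|^2 .$$

Within a segment, $\sum_kb_k\le2$. By (13), (19) and (20), the subtracted terms therefore sum to at most $Cc\,\mathcal E$. The weights $\rho_k$ vary by a factor of at most two within a segment. So every segment contributes a nonnegative amount when $c$ is small.

We have constructed a certificate. Since $\eta d'\ge18\varepsilon$,

$$L^2\le\zeta\le(1+\eta)^{-d'/3}\le e^{-\eta d'/6}\le e^{-3\varepsilon}.\qquad∎$$

### B.2 Proof of Lemma 4

**Bounding the multipliers.** We use the closure of Lyapunov inequalities under harmonic means (see Cohen & Lewkowicz, 1997). Introduce an output variable $y$, and define

$$\mathcal K(z,y)=(z_0/2,\ z_1-a_1,\ \dots,\ z_d-a_d,\ y/2-a_{d+1}).$$

Let $\Lambda=\operatorname{diag}(\zeta I,\lambda,I)$. Minimizing over $y$ shows that $(\zeta,\lambda)$ is a certificate exactly when $\Lambda\mathcal K+\mathcal K^{\mathsf T}\Lambda\succeq0$. For $H=\Lambda(I+\Lambda)^{-1}$,

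$$H\mathcal K+\mathcal K^{\mathsf T}H=H(\mathcal K+\mathcal K^{\mathsf T})H+(I-H)(\Lambda\mathcal K+\mathcal K^{\mathsf T}\Lambda)(I-H).$$

Both terms are positive semidefinite, the first because the network is normalized. So $2H$ also defines a certificate. We may therefore assume that $0\le\lambda_i\le2$ and $\zeta\le2/(1+e^\varepsilon)\le1-\varepsilon/3$.

**A test signal.** Choose any unit vectors $x_k\in\operatorname{range}(P_k)$. In a segment with layers $k_1,\dots,k_\ell$, give the supply of layer $k$ the value $E_+x_k$. Give wire $j$ and probe $j$ the value $E_+x_{k_j}/\sqrt\ell$ throughout the segment. Use $z^\pm=(f\pm a)/2$ in free channels, $z=a$ in identity layers, and the input $z_0=v_1$.

Then $\|v_k\|^2=3$ and $\|v_k'-v_k\|=O(\theta^2)$. The multipliers are bounded, so replacing every $v_k'$ by $v_k$ changes the channel expression for (1) by $O(d\theta^2)$. After this replacement, the terms $\langle f-a,\lambda(f-a)\rangle$ vanish. In each channel, $f$ and $a$ now have equal norms and are multiples of functions $E_\pm x_k$.

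For $e=(g\pm h)/\sqrt2$, we have

$$\langle E_\pm x,\lambda E_\pm x\rangle=\mathbb E_\pi[\lambda]\,\|x\|^2+x^{\mathsf T}Zx,\qquad Z=\mathbb E_\pi[\lambda\,(ee^{\mathsf T}-I)].$$

The variance of $e^{\mathsf T}Ze$ is $2\|Z\|^2$, so Cauchy–Schwarz gives $\|Z\|\le2\sqrt2$.

The terms $\mathbb E_\pi[\lambda]$ cancel channel by channel. Collect the remaining terms in $x_k$ into $x_k^{\mathsf T}X_kx_k$. Each $X_k$ is a combination of matrices $Z$ whose coefficients have absolute sum at most nine. It depends only on the multipliers, and $\|X_k\|=O(1)$. Nonnegativity of (1) gives

$$\sum_kx_k^{\mathsf T}X_kx_k\ge3(1-\zeta)-O(d\theta^2)\ge\varepsilon/2,$$

provided $c_0$ is small. Now choose each $x_k$ to minimize its own term. One of these minima is at least $\varepsilon/(2d)$. ∎

### B.3 Proof of Theorem 2

We use the following known result.

**Fact** (Simchowitz et al., 2018, Proposition 2.1 and Theorem 2.2). *There are absolute constants $c_1,C_1>0$ such that, for $0<\theta\le c_1$, $r\ge1$ and $n\ge(r/\theta)^{C_1}$, some random invertible symmetric $n\times n$ matrix $B$ has two properties.*

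1. *With probability at least $1-\theta^2$, its $r$ largest singular values lie in $[1-\theta^2,1]$, and the others are at most $\sqrt{1-\theta}$.*
2. *Suppose an adaptive randomized algorithm makes at most $c_1r\theta^{-1/2}\log n$ products with $B$ and outputs $\hat V\in\mathbb R^{n\times r}$ with orthonormal columns. Then, with $|B|=(B^2)^{1/2}$, the inequality*
$$\operatorname{tr}(\hat V^{\mathsf T}|B|\hat V)\ge(1-\theta/12)\sum_{i\le r}\sigma_i(B) \tag{21}$$
*holds with probability at most $\theta^2$.*

Here $B$ is a scalar multiple of their deformed Wigner matrix with gap $\theta$. Property 1 is their proposition with accuracy a small multiple of $\theta^2$. We combine it with concentration of the norm of the undeformed matrix at 2 (Ledoux & Rider, 2010).

Suppose a LipSDP algorithm uses $T$ passes. Given product access to $B$, choose $k$ uniformly from $\{1,\dots,d'\}$ and set $M_k=B^2$. Generate the other hidden matrices as independent copies. Running the algorithm costs at most $4T$ products with $B$.

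All hidden matrices are admissible with probability at least $1-d\theta^2\ge0.9$. By Lemma 3, an $\varepsilon$-optimal certificate then has $\zeta\le e^{-\varepsilon}$, so Lemma 4 applies. The index $k$ is independent of the network and of the run. Thus, with probability at least $0.4/d$, the matrix $M_k$ is admissible and

$$P_kX_kP_k\succeq\frac{\varepsilon}{2d}P_k .$$

Assume this event. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$, and put $Y=X_k\Omega$. Let the columns of $V$ be an orthonormal basis of $\operatorname{range}(P_k)$. All $r$ singular values of $V^{\mathsf T}X_k$ are at least $\varepsilon/(2d)$. An $r\times r$ standard Gaussian matrix has least singular value at least $1/(C\sqrt r)$ with probability $0.9$ (Edelman, 1988). Together with Markov's inequality, this shows that, with probability at least $0.8$,

$$\sigma_{\min}(V^{\mathsf T}Y)\ge\frac{\varepsilon}{Cd\sqrt r},\qquad\|Y\|\le C\sqrt r .$$

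Every $y\in\operatorname{range}(Y)$ then satisfies $\|(I-P_k)y\|\le(Crd/\varepsilon)\|P_ky\|$. This factor does not depend on $n$.

Multiply $Y$ by the Chebyshev polynomial in $M_k$ for the interval $[0,1-\theta]$, of degree $O(\theta^{-1/2}\log(d/\varepsilon))$. This preserves the rank and reduces the factor $Crd/\varepsilon$ to $\theta$. Every unit vector in the new range satisfies $y^{\mathsf T}|B|y\ge1-3\theta^2$. An orthonormal basis of that range therefore satisfies (21).

We have achieved (21) with probability at least $0.3/d$, which exceeds $\theta^2$ for small $c_0$. The Fact implies

$$4T+O\big(r\theta^{-1/2}\log(d/\varepsilon)\big)>c_1r\theta^{-1/2}\log n .$$

Take $n=\lceil(d/\varepsilon)^{C_2}\rceil$ for a sufficiently large absolute constant $C_2$. Then

$$T=\Omega\big(\ell\,\theta^{-3/2}\log(d/\varepsilon)\big).$$

Since $\theta=\Theta(\varepsilon/d)$ and $\ell=\Theta(\min\{d,\sqrt{d/\varepsilon}\})$, this is the claimed bound. The network has $O(d\ell(2n+1)^{14})=(d/\varepsilon)^{O(1)}$ neurons. ∎
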